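\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Ran}{\mathcal{R}}

\title{Complementarity Properties of Positive Maps:\\ Murty's Theorem over Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear complementarity problem is considered for a linear map that leaves a symmetric cone invariant. On the nonnegative orthant, a theorem of Murty says that such a map has the $Q$-property if and only if it has the $R_0$-property. We prove that this equivalence \emph{fails} on every nonpolyhedral symmetric cone, and that it fails for completely positive maps on $\Sy^n$, for every $n\geq 2$. We then determine what replaces it. Each regular zero of the quadratic form of the map has an index $\pm1$, and a generic positive map on $\Sy^n$ without the $R_0$-property has the $Q$-property exactly when all these indices are $-1$. On Lorentz cones, we characterize the $Q$- and $Q_0$-properties of all positive maps. For \emph{self-adjoint} maps, we show that Murty's theorem and its $Q_0$-counterpart \emph{hold} on every symmetric cone. The former even holds for self-adjoint copositive maps on every semialgebraic proper cone.
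\end{abstract}

\section{Introduction}
We study complementarity problems whose linear map is positive, in the sense that it leaves the underlying symmetric cone invariant. These maps are the conic analogues of nonnegative matrices, for which the $Q$-property (every instance is solvable) and the $Q_0$-property (every feasible instance is solvable) have simple classical descriptions. Motivated by these descriptions, Sivakumar \cite{Siv} determined when the positive map $M_A(X)=AXA^T$ has the $Q_0$-property, for $A$ of rank one. Here we take up the underlying question: do the theorems on nonnegative matrices extend to positive maps? We show that they do for self-adjoint maps, and that without self-adjointness they hold on no symmetric cone other than the orthant. The failure is governed by a local index, which on the orthant is always $+1$. This leads to a criterion for generic positive maps on the semidefinite cone, and we obtain a complete classification on the Lorentz cone.

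\section{Setting, Notation and Background}
\subsection{Complementarity problems over cones}
Let $V$ be a finite-dimensional real inner product space and let $K\subseteq V$ be a proper cone (closed, convex, pointed and with nonempty interior), with dual cone $K^*$. For a linear map $L:V\to V$ and $q\in V$, the problem $\LCP(L,K,q)$ asks for $x$ with
\[
x\in K,\qquad w:=Lx+q\in K^*,\qquad \ip{x}{w}=0.
\]
It is \emph{feasible} if the first two conditions can be met. The cone $\R^n_+$ gives the standard problem \cite{CPS}. The positive semidefinite cone $\Sy^n_+$, in the space $\Sy^n$ of real symmetric matrices, gives the semidefinite problem \cite{GS}. We write $L^*$, $\Ran(L)$ and $\Nul(L)$ for the adjoint, range and null space of $L$, and $E_{ij}$ for the matrix units.

\begin{definition}
The map $L$ has the \emph{$Q$-property} if $\LCP(L,K,q)$ is solvable for all $q$, the \emph{$Q_0$-property} if it is solvable whenever it is feasible, and the \emph{$R_0$-property} if $0$ is the only solution of $\LCP(L,K,0)$.
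\end{definition}

\begin{definition}
The map $L$ is \emph{positive} if $L(K)\subseteq K^*$, and \emph{copositive} if $\ip{Lx}{x}\geq0$ on $K$. A \emph{zero} of a copositive map $L$ is a nonzero $z\in K$ with $\ip{Lz}{z}=0$. We call $L$ \emph{strictly copositive} if it has no zero. We say that $L$ satisfies the \emph{zero row condition} if $L^*z=0$ for every zero $z$.
\end{definition}

If $L$ is positive, or self-adjoint and copositive, then $Lz\in K^*$ for every zero $z$. In the second case, this holds because $z$ minimizes $\ip{Lx}{x}$ on $K$. For both classes, therefore, the $R_0$-property is the same as strict copositivity.

\subsection{Symmetric cones}
A symmetric cone is the cone of squares $K=K^*$ in a Euclidean Jordan algebra $(V,\circ)$. We denote the unit by $e$ and the rank by $n$, and use $\ip{x}{y}=\tr(x\circ y)$. In $\Sy^n$, we have $X\circ Y=(XY+YX)/2$, and the primitive idempotents are the matrices $xx^T$ with $\|x\|=1$. The following facts may be found in \cite{FK}.
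\begin{enumerate}
\item Each element is $\sum\lambda_ic_i$, where the $c_i$ are orthonormal primitive idempotents with sum $e$. Its rank is the number of nonzero eigenvalues $\lambda_i$. It lies in $K$ if and only if all $\lambda_i\geq0$, and then multiplication by it is a positive semidefinite operator.
\item A primitive idempotent $c$ gives an orthogonal decomposition $V=\R c\oplus V_{1/2}\oplus V_0$, where $V_\lambda=\{x:c\circ x=\lambda x\}$. Here $V_0\circ V_{1/2}\subseteq V_{1/2}$, $K\cap c^\perp\subseteq V_0$ and $K\cap(e-c)^\perp=\R_+c$.
\item Every face of $K$ is self-dual in its own span.
\item If $K$ is not polyhedral, there are orthogonal primitive idempotents $c,c'$ and an element $h$ with $c\circ h=c'\circ h=h/2$ and $h^2=c+c'$. They span a subalgebra isomorphic to $\Sy^2$, and $\|h\|^2=2$. If $K$ is polyhedral, it is isomorphic to $\R^n_+$.
\end{enumerate}
A zero of $L$ which is a primitive idempotent will be called a \emph{primitive zero}. If $L$ is positive and $\sum\lambda_ic_i$ is a zero, then
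\begin{equation}\label{eq:prim}
\ip{Lc_i}{c_j}=0\quad\text{whenever }\lambda_i\lambda_j>0.
\end{equation}
In particular, a positive map with a zero has a primitive zero.

\subsection{Nonnegative matrices and positive maps}
Three results for $K=\R^n_+$ are the starting point.
\begin{enumerate}
\item \textbf{Murty's theorem.} A nonnegative matrix has the $Q$-property if and only if its diagonal is positive, that is, if and only if it has the $R_0$-property \cite{Mur}.
\item \textbf{The $Q_0$-counterpart.} A nonnegative matrix has the $Q_0$-property if and only if each zero diagonal entry lies in a zero row \cite{MP}. This is the zero row condition.
\item \textbf{Gowda's theorem.} A symmetric copositive matrix has the $Q$-property if and only if it is strictly copositive \cite{Gow}. Symmetry cannot be dropped \cite{MPR}. The $Q_0$-property of such matrices is treated in \cite{MP}.
\end{enumerate}

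On any proper cone, strict copositivity implies the $Q$-property, by Karamardian's theorem \cite{Kar}. The converse has been studied for particular families of positive maps. Malik and Mohan \cite{MM} treated quadratic representations on the Lorentz cone. Balaji and Parthasarathy \cite{BP} treated $M_A$ for normal $A$; for general $A$, see \cite{Bal}. Pratihar, Gowda and Sivakumar \cite{PGS} characterized the $Q$-property of rank-one maps on Euclidean Jordan algebras, and of certain maps built from a matrix and a Jordan frame. Sivakumar \cite{Siv} showed that, for $A$ of rank one, $M_A$ has the $Q_0$-property exactly when $A$ is symmetric. All these results agree with the theory for the orthant. We are not aware of an earlier answer for general positive maps, or for general self-adjoint ones.

Our results are as follows.
\begin{itemize}
\item \textbf{Theorem \ref{thm:index}} shows that a positive map has the $Q$-property if all its primitive zeros are regular of index $-1$. \textbf{Theorem \ref{thm:fail}} deduces that items 1 and 2 above fail on every nonpolyhedral symmetric cone.
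\item \textbf{Theorem \ref{thm:generic}} shows that on $\Sy^n$ the index condition is also necessary, for an open dense subset of the positive maps without the $R_0$-property.
\item \textbf{Theorem \ref{thm:sa}} extends Gowda's theorem to all semialgebraic proper cones. With \textbf{Theorem \ref{thm:q0}}, it gives items 1 and 2 for self-adjoint positive maps on all symmetric cones.
\item \textbf{Theorem \ref{thm:lor}} and \textbf{Corollary \ref{cor:lor}} characterize both properties for all positive maps on Lorentz cones, including $\Sy^2_+$.
\end{itemize}
On $\Sy^n$ with $n\geq3$, we do not classify the positive maps that are neither generic nor self-adjoint. Example \ref{ex:sym} shows that the index alone does not suffice for them.

\subsection{A degree formula}
We end this section with our existence tool. It is a variant of standard degree arguments for complementarity problems \cite{FP}; for the Brouwer degree, see \cite{Llo}. Let $K$ be a proper cone and fix $e$ in the interior of $K^*$ (the unit, if $K$ is symmetric). Let $\Pi$ be the nearest point projection onto the compact convex set $\Delta=\{y\in K:\ip{e}{y}=1\}$, and let $\Omega$ be an open ball of $V$ containing $\Delta$. For $t\geq0$, put
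\[
F_t(y)=y-\Pi(y-Ly-tq),\quad v_t(y)=\ip{Ly+tq}{y},\quad \Omega_t=\{y\in\Omega:v_t(y)<0\},
\]
and $N_t=\{y\in\Omega_t:F_t(y)=0\}$. Note that
\begin{equation}\label{eq:vi}
F_t(y)=0\iff y\in\Delta\ \text{ and }\ \ip{Ly+tq}{y'}\geq v_t(y)\ \text{ for all }y'\in\Delta.
\end{equation}

\begin{proposition}\label{prop:deg}
Let $L$ be copositive.
\begin{enumerate}
\item If $\LCP(L,K,q)$ has no solution, then $\deg(F_t,\Omega_t,0)=1$ for all $t>0$. In particular, $N_t\neq\emptyset$.
\item If $t_k\downarrow0$ and $y_k\in N_{t_k}$, then $\ip{q}{y_k}<0$, and every limit point of $(y_k)$ is a zero of $L$.
\item If $\ip{q}{z}>0$ for every zero $z$ of $L$, then $\LCP(L,K,q)$ has a solution.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If $t>0$, $F_t(y)=0$ and $v_t(y)=0$, then $y/t$ is a solution, by \eqref{eq:vi}. Hence, for $t>0$, $F_t(y)$ does not vanish on the boundary of $\{(t,y):y\in\Omega_t\}$. By homotopy invariance with varying domain, $\deg(F_t,\Omega_t,0)$ is independent of $t>0$.

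Since $0$ is not a solution, $\ip{q}{y'}<0$ for some $y'\in\Delta$. So, for large $t$, \eqref{eq:vi} shows that all roots of $F_t$ lie in $\Omega_t$. The degree then equals $\deg(F_t,\Omega,0)$. This is $1$, since $\Pi$ takes its values in $\Delta\subset\Omega$.

2. We have $0\leq\ip{Ly_k}{y_k}<-t_k\ip{q}{y_k}\to0$.

3. This well-known fact follows from the first two items.
\end{proof}

\section{Murty's theorem fails, when the symmetric cone is not polyhedral.}
In this section, $K$ is a symmetric cone and $L$ is positive. Let $c$ be a primitive zero of $L$. Then $Lc$ and $L^*c$ lie in $K\cap c^\perp\subseteq V_0$. With $P$ the orthogonal projection onto $V_{1/2}$, define
\[
G_c:V_{1/2}\to V_{1/2},\qquad G_ck=2\,(Lc)\circ k+PLk.
\]

\begin{definition}
The primitive zero $c$ is \emph{regular} if $Lc$ has rank $n-1$ and $G_c$ is invertible. Its \emph{index} is then the sign of $\det G_c$.
\end{definition}

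On the orthant, $V_{1/2}=\{0\}$, and so the index can only be $+1$.

\begin{theorem}\label{thm:index}
If every primitive zero of the positive map $L$ is regular of index $-1$, then $L$ has the $Q$-property. This hypothesis defines a relatively open subset of the set of positive maps.
\end{theorem}
\begin{proof}
Every zero of $L$ in $\Delta$ is primitive. Otherwise, \eqref{eq:prim} would give a primitive zero $c_1$ with $Lc_1\perp c_1+c_2$, so that $Lc_1$ would have rank at most $n-2$.

Let $c$ be a primitive zero. By \eqref{eq:vi}, $F_0(c)=0$. We compute the derivative of $F_0$ at $c$. The element $c-Lc$ has the eigenvalue $1$ and $n-1$ negative eigenvalues. So, for $z$ near $c-Lc$, the largest eigenvalue $\lambda(z)$ exceeds all the others by more than $1$. Being simple, it depends smoothly on $z$, and so does its idempotent $c(z)$. The largest eigenvalue of $z-c(z)$ also belongs to $c(z)$. Hence $\ip{z-c(z)}{y-c(z)}\leq0$ for all $y\in\Delta$, which means that $\Pi(z)=c(z)$.

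Let $k$ be the derivative of $c(z)$ at $z=c-Lc$ in a direction $d$. Differentiating $c(z)^2=c(z)$ gives $k\in V_{1/2}$. Differentiating $z\circ c(z)=\lambda(z)c(z)$ and applying $P$ gives
\[
\tfrac12Pd+\tfrac12k-(Lc)\circ k=k.
\]
Thus $k=(I+B)^{-1}Pd$, where $B$ is the positive semidefinite operator $k\mapsto2(Lc)\circ k$ on $V_{1/2}$. Consequently,
\[
F_0'(c)\,d=d-(I+B)^{-1}P(d-Ld).
\]
This operator induces the identity on $V/V_{1/2}$, and it equals $(I+B)^{-1}G_c$ on $V_{1/2}$. Therefore $\det F_0'(c)<0$.

It follows that the zeros of $L$ in $\Delta$ are isolated, and so finite in number. By the implicit function theorem, they have neighbourhoods in each of which, for small $t$, the map $F_t$ has exactly one root, with negative Jacobian determinant. Suppose that $\LCP(L,K,q)$ has no solution. By item 2 of Proposition \ref{prop:deg}, $N_t$ lies in the union of these neighbourhoods for small $t>0$. Hence $\deg(F_t,\Omega_t,0)=-|N_t|\leq0$, contradicting item 1.

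Finally, let positive maps $L_j$ converge to $L$, and let $c_j$ be a primitive zero of $L_j$. Along a subsequence, $c_j$ converges to a primitive zero of $L$. The rank is lower semicontinuous, and $P$ and $G_cP$ depend continuously on $(L,c)$. So $c_j$ is eventually regular of index $-1$ along this subsequence. This proves openness.
\end{proof}

\begin{theorem}\label{thm:fail}
For a symmetric cone $K$, the following are equivalent:
\begin{enumerate}
\item Every positive map with the $Q$-property has the $R_0$-property.
\item Every positive map with the $Q_0$-property satisfies the zero row condition.
\item $K$ is polyhedral.
\end{enumerate}
On $\Sy^n$, $n\geq2$, the first two statements fail for a completely positive map, that is, for a sum of maps of the form $M_A$.
\end{theorem}
\begin{proof}
Item 3 implies the other two, by \cite{Mur,MP}. Let $K$ be nonpolyhedral, and take $c,c',h$ as in Section 2.2. Since $e-c-c'\in K$,
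\begin{equation}\label{eq:two}
\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix}\succeq0\ \Longrightarrow\ \alpha c+\beta h+\gamma(e-c)\in K.
\end{equation}
For $x\in V$, put $\xi=\ip{x}{c}$, $\zeta=\frac12\ip{x}{h}$ and $\eta=\ip{x}{e-c}$, and define
\begin{equation}\label{eq:L}
Lx=4\eta\,c-2\zeta\,h+(\xi+\eta)(e-c).
\end{equation}
Let $x\in K$. Pairing $x$ with the elements in \eqref{eq:two} shows that $\xi,\eta\geq0$ and $\zeta^2\leq\xi\eta$. By \eqref{eq:two} again, $Lx\in K$. So $L$ is positive. Moreover,
\[
\ip{Lx}{x}=4(\xi\eta-\zeta^2)+(\xi+\eta)\eta,
\]
so the zeros of $L$ are the positive multiples of $c$.

Now $Lc=e-c$ has rank $n-1$, and $G_ck=k-\ip{k}{h}h$. Thus $\det G_c=1-\|h\|^2=-1$, and $L$ has the $Q$-property by Theorem \ref{thm:index}. As $c$ is a zero and $L^*c=4(e-c)\neq0$, items 1 and 2 both fail.

On $\Sy^n$, take $c=E_{11}$, $h=E_{12}+E_{21}$ and $A=2E_{12}-E_{21}$. Then $L-M_A$ is a nonnegative combination of the maps $M_{E_{ij}}:X\mapsto x_{jj}E_{ii}$.
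\end{proof}

\begin{example}
On $\Sy^2$, the map \eqref{eq:L} is the sum of only two multiplicative maps:
\[
L(X)=M_A(X)+M_{E_{22}}(X)=\begin{pmatrix}4x_{22}&-2x_{12}\\-2x_{12}&x_{11}+x_{22}\end{pmatrix}.
\]
The argument for the orthant would suggest that $q=\operatorname{diag}(-1,1)$ gives an unsolvable problem. However, it is solved by
\[
X=\frac12\begin{pmatrix}3&\sqrt3\\ \sqrt3&1\end{pmatrix},\qquad\text{with}\qquad L(X)+q=\begin{pmatrix}1&-\sqrt3\\-\sqrt3&3\end{pmatrix}.
\]
\end{example}

\section{The index decides the $Q$-property, when $L$ is a generic positive map on $\Sy^n$.}
Here, we prove a converse of Theorem \ref{thm:index} for $K=\Sy^n_+$, $n\geq2$. If $c=xx^T$ is a primitive zero, we identify $V_{1/2}$ with $x^\perp$ through $u\mapsto xu^T+ux^T$. Since $Lc,L^*c\in V_0$, we then have
\begin{equation}\label{eq:G}
G_cu=L(xx^T)u+L(xu^T+ux^T)x,\qquad u\in x^\perp.
\end{equation}
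Call a real square matrix $G$ \emph{admissible} if there is a symmetric $T\succ0$ such that $G+\lambda T$ is invertible for all $\lambda\geq0$. This property is invariant under congruence.

\begin{proposition}\label{prop:adm}
Let $L$ be a positive map on $\Sy^n$ with a primitive zero $c=xx^T$. If $G_c$ is admissible, then $L$ does not have the $Q$-property.
\end{proposition}
\begin{proof}
Take $T$ on $x^\perp$ as in the definition, extend it by $Tx=0$, and put $q=T-\varepsilon xx^T$, with $\varepsilon>0$. Suppose that $X$ is a solution, and let $W=L(X)+q$. Then $X\neq0$, $WX=0$, and $W$ is positive definite on $x^\perp$. Hence $X=s(x+u)(x+u)^T$, with $s>0$ and $u\perp x$. From $\ip{q}{X}=-\ip{L(X)}{X}\leq0$, we get $u^TTu\leq\varepsilon$.

The cubic map $\Phi(y)=L(yy^T)y$ satisfies $\Phi(x+u)=G_cu+O(\|u\|^2)$, by \eqref{eq:G}. The equation $W(x+u)=0$ reads
\begin{equation}\label{eq:ker}
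s\Phi(x+u)+Tu-\varepsilon x=0.
\end{equation}
Projecting onto $x^\perp$ gives $\|(sG_c+T)u\|\leq\kappa s\|u\|^2$, with $\kappa$ independent of $\varepsilon\leq1$. On the other hand, the segment joining $G_c$ and $T$ is a compact set of invertible matrices. So there is a constant $\sigma>0$ with $\|(sG_c+T)u\|\geq\sigma(1+s)\|u\|$. For small $\varepsilon$, the two estimates force $u=0$. Then \eqref{eq:ker} becomes $\varepsilon x=0$, a contradiction.
\end{proof}

The next proof uses triangularization by congruence, an idea found in Ballantine's work on products of positive definite matrices \cite{Ball}.

\begin{proposition}\label{prop:mat}
Every nonsymmetric $G\in\R^{m\times m}$ with $\det G>0$ is admissible.
\end{proposition}
\begin{proof}
We use induction on $m\geq2$. For $m=2$, after a congruence,
\[
G=\begin{pmatrix}\sigma_1&k\\-k&\sigma_2\end{pmatrix},\qquad k\neq0,\quad\sigma_1\geq\sigma_2,\quad\sigma_i\in\{-1,0,1\}.
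\]
If $\sigma_1+\sigma_2\geq0$, then $\det(G+\lambda I)\geq\det G>0$ for $\lambda\geq0$. If $\sigma_1=\sigma_2=-1$, then $\det(G+\lambda I)\geq k^2$. In the remaining case $(\sigma_1,\sigma_2)=(0,-1)$, the choice $T=\operatorname{diag}(k^2,1)$ gives $\det(G+\lambda T)=k^2(\lambda^2-\lambda+1)>0$.

Let $m\geq3$. For $O\in SO(m)$, write
\[
O^TGO=\begin{pmatrix}A&B\\C&D\end{pmatrix},
\]
with $A$ of order $j\leq m-2$. The matrix $G^{-1}$ is nonsymmetric. So the trailing principal block of order $m-j$ of $O^TG^{-1}O$ is nonsymmetric for some $O$. By analyticity on the connected manifold $SO(m)$, this holds for an open dense set of $O$. When $A$ is invertible, this block is the inverse of the Schur complement $S=D-CA^{-1}B$.

\medskip\noindent\textbf{Case 1: $u^TGu>0$ for some $u$.}
Take $j=1$. Then $A>0$ on a nonempty open set of $O$. So we can arrange that $A>0$ and that $S$ is nonsymmetric.

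\medskip\noindent\textbf{Case 2: $G+G^T\preceq0$.}
All real eigenvalues of $G$ are negative and $\det G>0$. So $m$ is even, and $m\geq4$. Take $j=2$. As above, $A$ is nonsymmetric for an open dense set of $O$, and then $\det A>\det\frac12(A+A^T)\geq0$. Again, we can arrange that $S$ is nonsymmetric as well.

\medskip
In both cases, $A$ is admissible and $\det S=\det G/\det A>0$. By induction, $S$ is admissible. Finally,
\[
\begin{pmatrix}I&0\\-CA^{-1}&I\end{pmatrix}\begin{pmatrix}A&B\\C&D\end{pmatrix}\begin{pmatrix}I&0\\-CA^{-1}&I\end{pmatrix}^{T}=\begin{pmatrix}A&*\\0&S\end{pmatrix},
\]
and this matrix is admissible, with a block diagonal $T$.
\end{proof}

Call a positive map on $\Sy^n$ \emph{generic} if every primitive zero $c$ is regular and, when $n\geq3$, has $G_c$ nonsymmetric. Let $\mathcal{Z}$ be the set of positive maps without the $R_0$-property. These are the maps for which the $Q$-property is in question.

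\begin{theorem}\label{thm:generic}
Let $n\geq2$.
\begin{enumerate}
\item A generic positive map on $\Sy^n$ has the $Q$-property if and only if all its primitive zeros have index $-1$. For $n\geq3$, this is also equivalent to the $Q_0$-property.
\item The generic maps in $\mathcal{Z}$ form a relatively open and dense subset of $\mathcal{Z}$. The $Q$-property holds on a nonempty relatively open subset of $\mathcal{Z}$, and fails on another.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Sufficiency is Theorem \ref{thm:index}. Suppose that $c=xx^T$ has index $+1$. Then $G_c$ is admissible: for $n=2$ it is a positive number, and for $n\geq3$ Proposition \ref{prop:mat} applies. By Proposition \ref{prop:adm}, the $Q$-property fails.

If $n\geq3$, the $Q_0$-property fails as well, because $L(I)\succ0$ and so every $q$ is feasible. Indeed, since $L(I)\succeq L(c)$, a singular $L(I)$ would annihilate $x$. By positivity, every $L(X)$ would then annihilate $x$, and $G_c$ would be symmetric, by \eqref{eq:G}.

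2. Openness follows as in Theorem \ref{thm:index}. For density, let $L\in\mathcal{Z}$. After an orthogonal change of basis, $c=E_{11}$ is a zero. For a matrix $H$ of order $n-1$ with operator norm $\|H\|<1$, define
\begin{equation}\label{eq:block}
L_H(X)=\begin{pmatrix}\eta&(Hu)^T\\Hu&(\xi+\eta)I\end{pmatrix},\quad\text{where } X=\begin{pmatrix}\xi&u^T\\u&Y\end{pmatrix},\ \eta=\tr Y.
\end{equation}
If $X\succeq0$, then $\|u\|^2\leq\xi\eta$, so that $L_H(X)\succeq0$ and $\ip{L_H(X)}{X}\geq\eta^2$. Thus, for $\delta>0$, the positive map $L+\delta L_H$ has $c$ as its only primitive zero. It maps $c$ to a matrix of rank $n-1$, and its operator \eqref{eq:G} is $G_c+\delta(I+H)$. A suitable $H$ makes this invertible and, if $n\geq3$, nonsymmetric. This proves density.

The map \eqref{eq:L} has index $-1$ at its only primitive zero, and $L_H$ has index $+1$. The generic members of $\mathcal{Z}$ near these two maps give the two open sets.
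\end{proof}

The next example shows that the nonsymmetry of $G_c$ cannot be omitted. It also refutes Murty's theorem on $\Sy^n$ without degree theory.

\begin{example}\label{ex:sym}
In the notation of \eqref{eq:block}, let
\[
L(X)=\begin{pmatrix}4\eta&-2u^T\\-2u&(\xi+\eta)I\end{pmatrix}.
\]
This map is positive, and its only primitive zero is $c=E_{11}$. This zero is regular, with $G_c=-I$. So the index is $+1$ for odd $n$. Nevertheless, $L$ has the $Q$-property for all $n\geq2$.

To see this, let $q\nsucceq0$ and $R=I-E_{11}$. Let $y$ minimize $(y^Tqy)(y^TRy)$ on the unit sphere. The minimum is negative, so $\gamma=-y^Tqy>0$ and $\theta=y^TRy\in(0,1]$. The Lagrange condition is $\theta qy=\gamma(Ry-2\theta y)$, while $L(yy^T)y=2\theta y-Ry$. Hence, with $X=(\gamma/\theta)yy^T$ and $W=L(X)+q$, we have $Wy=0$.

It remains to check that $W$ is positive semidefinite on a hyperplane not containing $y$. If $y_1\neq0$, then each unit vector $z$ with $z_1=0$ satisfies $z^TWz=z^Tqz+\gamma/\theta\geq-\gamma\theta+\gamma/\theta\geq0$. If $y_1=0$, then $W=q+\gamma I+3\gamma E_{11}$, and the second order condition at the minimum gives $z^Tqz+\gamma+\gamma z_1^2\geq0$ for unit vectors $z\perp y$. Thus $X$ is a solution.
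\end{example}

\section{Murty's theorem holds, when $L$ is self-adjoint.}
The map \eqref{eq:L} differs from a self-adjoint map only by the rank-one map $x\mapsto3\eta c$. For self-adjoint maps themselves, we now recover the classical theory.

Recall that a set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Symmetric cones are semialgebraic. We use the following facts \cite{vdD}. Sets defined from semialgebraic sets by first order formulas are semialgebraic. A semialgebraic subset of $\R$ is a finite union of points and intervals. A semialgebraic family of nonempty sets has a semialgebraic selection. A real semialgebraic function on $(0,\varepsilon_0)$ is, after $\varepsilon_0$ is decreased, continuously differentiable with derivative of constant sign (possibly zero).

The last step of the next proof adapts the curve selection argument of Milnor \cite[\S3]{Mil}.

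\begin{proposition}\label{prop:curve}
Let $K$ be a semialgebraic proper cone, let $L$ be self-adjoint and copositive, and let $z$ be a zero of $L$. If $a\in V$ and $\ip{a}{z}=1$, then $\LCP(L,K,Lz-\varepsilon a)$ has no solution, for all sufficiently small $\varepsilon>0$.
\end{proposition}
\begin{proof}
Suppose not. The set of $\varepsilon$ for which a solution exists is semialgebraic, and so it contains an interval $(0,\varepsilon_0)$. Choose a solution $x=x(\varepsilon)$ semialgebraically, and put $w=Lx+Lz-\varepsilon a$ and $s=\ip{a}{x}$. The relations $\ip{w}{z}\geq0$ and $\ip{w}{x}=0$ give
\[
\ip{Lz}{x}\geq\varepsilon,\qquad\ip{Lx}{x}+\ip{Lz}{x}=\varepsilon s.
\]
Hence $s\geq1$. Put $y=x/s$, $p=\ip{Ly}{y}\geq0$ and $d=\ip{Lz}{y}>0$. Then $sp+d=\varepsilon$, so that $p$ and $d$ tend to $0$ with $\varepsilon$.

Decrease $\varepsilon_0$ so that $y$ is differentiable and $p',d'$ have constant signs. Since $p\geq0$ and $d>0$ both tend to $0$, we must have $p'\geq0$ and $d'>0$.

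For fixed $\varepsilon$, the function $t\mapsto\ip{w(\varepsilon)}{y(t)}$ is nonnegative and vanishes at $t=\varepsilon$. So $\ip{w}{y'}=0$. Also $\ip{a}{y'}=0$, since $\ip{a}{y}=1$. As $L$ is self-adjoint, we obtain
\[
0=\ip{w}{y'}=s\ip{Ly}{y'}+\ip{Lz}{y'}=\tfrac12sp'+d'>0,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:sa}
Let $K$ be a semialgebraic proper cone and let $L$ be self-adjoint and copositive.
\begin{enumerate}
\item The $Q$-property, the $R_0$-property and strict copositivity are equivalent for $L$.
\item If $L$ has the $Q_0$-property, then it satisfies the zero row condition.
\end{enumerate}
\end{theorem}
\begin{proof}
1. If $L$ has a zero, the $Q$-property fails by Proposition \ref{prop:curve}. If it has none, the $Q$-property holds by Proposition \ref{prop:deg}.

2. Let $z$ be a zero with $Lz\neq0$. Since $Lz\in K^*$, there is $b\in K$ with $\ip{Lz}{b}=1$. Put $a=Lb$, so that $\ip{a}{z}=1$. For every $\varepsilon>0$, the point $\varepsilon b$ is feasible for $\LCP(L,K,Lz-\varepsilon a)$. By Proposition \ref{prop:curve}, the $Q_0$-property fails.
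\end{proof}

\begin{theorem}\label{thm:q0}
Let $L$ be a positive map on a symmetric cone. If $L$ satisfies the zero row condition, then it has the $Q_0$-property. The converse holds if $L$ is self-adjoint or has rank one.
\end{theorem}
\begin{proof}
Assume the zero row condition, and let $q=w_0-Lx_0\neq0$, with $x_0,w_0\in K$. Let $E$ be the face of $K$ having $Le+w_0$ in its relative interior, and let $U$ be its span. For $x\in K$, we have $\lambda e-x\in K$ for large $\lambda$, and so $Lx\in E$. Also $w_0\in E$. Thus $\Ran(L)\subseteq U$ and $q\in U$.

If $z\in E$ is a zero of $L$, then $L^*z=0$. As $E$ is self-dual in $U$, this gives
\[
\ip{q}{z}=\ip{w_0}{z}=\ip{Le+w_0}{z}>0.
\]
By Proposition \ref{prop:deg}, applied in $U$, there is $x\in E$ with $Lx+q\in E$ and $\ip{x}{Lx+q}=0$. This $x$ solves $\LCP(L,K,q)$.

For self-adjoint $L$, the converse is Theorem \ref{thm:sa}. A positive map of rank one has the form $Lx=\ip{b}{x}a$, with $a,b\in K\setminus\{0\}$. If the zero row condition fails, then $\ip{b}{z}=0<\ip{a}{z}$ for some $z\in K$. The same then holds for one of the spectral idempotents $c$ of $z$. The problem with $q=e-c-a$ is feasible, as $x=e/\ip{b}{e}$ shows.

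Suppose that $x$ solves it, and put $\theta=\ip{b}{x}$, so that $w=e-c+(\theta-1)a$. From $\ip{w}{c}\geq0$, we get $\theta\geq1$. Then $\ip{w}{x}=0$ forces $\ip{e-c}{x}=0$. Hence $x\in\R_+c$ and $\theta=0$, a contradiction.
\end{proof}

For $A=xy^T\neq0$, the zero row condition for $M_A$ says that $y^\perp\subseteq x^\perp$. So the rank-one case contains the characterization in \cite{Siv}. Next, we show that Theorem \ref{thm:sa} is false for arbitrary proper cones, even for positive maps.

\begin{example}
Let $J=\{0\}\cup\{2^{-k}:k\geq0\}$ and $x(u)=(1,u)^T(1,u)\in\Sy^2$. Let $K$ be the proper cone generated by the $x(u)$, $u\in J$. Define a self-adjoint positive map by
\[
L(X)=\begin{pmatrix}x_{22}&-x_{12}\\-x_{12}&x_{11}+x_{22}\end{pmatrix},\quad\text{so that}\quad\ip{Lx(u)}{x(v)}=(u-v)^2+u^2v^2.
\]
Its zeros are the positive multiples of $x(0)$. We claim that $L$ has the $Q$-property. Given $q$, consider $\varphi(u)=\ip{q}{x(u)}$, a polynomial of degree at most two.

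Suppose first that $\varphi(u)<0$ for small $u>0$. Then $\varphi(u)\sim-\gamma u^j$ as $u\downarrow0$, with $\gamma>0$ and $j\leq2$, and $|\varphi(v)|\leq\kappa v^j$ on $[0,1]$ for some $\kappa$. Take a small nonzero $u\in J$ and put $s=-\varphi(u)/u^4$. For $v\in J\setminus\{u\}$ and $M=\max(u,v)$, we have $|u-v|\geq M/2$, and so
\[
s(u-v)^2\geq\tfrac{\gamma}{8}u^{j-4}M^2\geq\tfrac{\gamma}{8}u^{-2}M^j\geq|\varphi(v)|.
\]
Since also $su^4+\varphi(u)=0$, the point $sx(u)$ is a solution.

Otherwise, $J_-=\{v\in J:\varphi(v)<0\}$ is finite and does not contain $0$. Suppose that there is no solution. Proposition \ref{prop:deg}, with $e=E_{11}$, gives $t_k\downarrow0$ and $y_k\in N_{t_k}$ with $y_k\to x(0)$ and $\ip{q}{y_k}<0$. Write $y_k$ as a convex combination of points $x(v)$. Some $v\in J_-$ has positive weight, and then \eqref{eq:vi} gives $\ip{Ly_k+t_kq}{x(v)}<0$. But for each $v\in J_-$, this quantity tends to $v^2>0$, a contradiction.
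\end{example}

\section{Both properties have explicit tests, when $K$ is a Lorentz cone.}
We write the Lorentz cone of dimension $m+2\geq3$ as
\[
K=\{(\xi,u,\eta)\in\R\times\R^m\times\R:\ \xi,\eta\geq0,\ \xi\eta\geq\|u\|^2\},
\]
with inner product $\xi\xi'+2u^Tu'+\eta\eta'$ and unit $e=(1,0,1)$. The case $m=1$ is $\Sy^2_+$.

A positive map without zeros has the $Q$-property. So let $L$ be positive with a zero. After an orthogonal automorphism of $K$, we may assume that $c=(1,0,0)$ is a zero. Then $Lc=b(e-c)$ and $L^*c=a(e-c)$, with $a,b\geq0$. Hence
\begin{equation}\label{eq:nf}
L(\xi,u,\eta)=\big(a\eta,\ \eta f-Cu,\ b\xi+2g^Tu+\gamma\eta\big),
\end{equation}
for some $C\in\R^{m\times m}$, $f,g\in\R^m$ and $\gamma\in\R$. Put $D=C-bI$, which is $-G_c$.

\begin{theorem}\label{thm:lor}
The positive map \eqref{eq:nf} has the $Q$-property if and only if $c$ is its only primitive zero and at least one of the following holds:
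\begin{enumerate}
\item[(i)] $D$ has a positive real eigenvalue.
\item[(ii)] $\Nul(D)\subseteq\Ran(D)$, and $g$ is not orthogonal to $\Nul(D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The polynomial $\ip{L(1,u,\|u\|^2)}{(1,v,\|v\|^2)}$ is nonnegative, and its terms of degree at most two are $a\|u\|^2-2v^TCu+b\|v\|^2$. Therefore
\begin{equation}\label{eq:norm}
\|C\|^2\leq ab.
\end{equation}
Let $q=(\alpha,r,\tau)$. The complementary pairs in which $x$ has last coordinate $\eta>0$ are
\[
x=\eta(\|z\|^2+\sigma,z,1),\qquad w=\mu\eta(1,-z,\|z\|^2),\qquad\sigma,\mu\geq0,\quad\sigma\mu=0.
\]
With $\psi(\mu,z)=(\mu-b)\|z\|^2-2g^Tz-\gamma$, the equation $w=Lx+q$ becomes
\begin{equation}\label{eq:sys}
(a-\mu)\eta=-\alpha,\qquad(C-\mu I)z=f+r/\eta,\qquad\psi(\mu,z)=\tau/\eta+b\sigma.
\end{equation}
When $\alpha=-1$, feasibility forces $a\eta\geq1$. In that case, the problem is solvable if and only if there are $\mu\in[0,a)$, $z$ and $\sigma\geq0$, with $\sigma\mu=0$, such that
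\begin{equation}\label{eq:neg}
(C-\mu I)z=f+(a-\mu)r,\qquad\psi(\mu,z)=(a-\mu)\tau+b\sigma.
\end{equation}

\medskip\noindent\textbf{Step 1: Reduction to $a>b$ and a single primitive zero.}
Let $L$ have the $Q$-property, so that $a>0$. Suppose that $a\leq b$.

Assume first that $C-aI$ is singular. Choose $r\neq0$ with $r^T(C-aI)=0$ and $r^Tf\geq0$, and let $q=(0,r,0)$. A point with $\eta=0$ is not feasible, as $w$ would have the form $(0,r,\cdot)$. If $\eta>0$, then \eqref{eq:sys} gives $\mu=a$ and $0=r^Tf+\|r\|^2/\eta>0$. So there is no solution.

Assume next that $C-aI$ is invertible. Consider solutions of \eqref{eq:neg} with $r=0$ and $\tau\to\infty$. They satisfy $\psi(\mu,z)>0$. If $\mu=0$, then $\psi(0,z)\geq a\tau$. If $\mu>0$, then $\sigma=0$, and $\ip{q}{x}\leq0$ gives $\|z\|^2\geq\tau$. Hence $\|z\|\to\infty$. Since $(C-\mu I)z=f$, the number $\mu$ stays bounded away from $a$. Thus $b-\mu$ is bounded below by a positive constant, and $\psi(\mu,z)\to-\infty$, a contradiction.

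So $a>b$. If $c'$ were another primitive zero, its constants would likewise satisfy $a'>b'$. With $\theta=1-\ip{c}{c'}>0$, we would have $b\theta=\ip{Lc}{c'}=a'\theta$ and $a\theta=\ip{Lc'}{c}=b'\theta$. This is impossible.

Conversely, (i) implies $\|C\|>b$. So does (ii), since then $C$ has a Jordan block of order at least two for the eigenvalue $b$. By \eqref{eq:norm}, each of them implies $a>b>0$.

We may therefore assume that $a>b$ and that $c$ is the only primitive zero. Then $\|C\|<a$. Put $z_a=(C-aI)^{-1}f$ and $x_a=(\|z_a\|^2,z_a,1)$. Direct substitution gives
\begin{equation}\label{eq:end}
\psi(a,z_a)=-\ip{Lx_a}{x_a}<0.
\end{equation}
For given $r$, let $\Gamma$ be the set of pairs $(\mu,z)$, with $0\leq\mu\leq a$, that satisfy the first equation of \eqref{eq:neg}. We write $\nu=\mu-b$.

\medskip\noindent\textbf{Step 2: Sufficiency.}
Assume (i) or (ii). If $\alpha>0$, Proposition \ref{prop:deg} gives a solution. If $\alpha=0$ and $r=0$, then $\max(0,-\tau/b)\,c$ is a solution. If $\alpha=0$ and $r\neq0$, put $z=z_a+t(C-aI)^{-1}r$. Then $\psi(a,z)-\tau t$ is negative at $t=0$ and tends to $+\infty$ with $t$. A positive root solves \eqref{eq:sys}, with $\eta=1/t$, $\mu=a$ and $\sigma=0$.

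By scaling, only $\alpha=-1$ remains. Suppose that there is no solution. By \eqref{eq:neg} and \eqref{eq:end}, the function $\chi(\mu,z)=\psi(\mu,z)-(a-\mu)\tau$ does not vanish on $\Gamma$. Consider the rational function
\[
z(\mu)=(C-\mu I)^{-1}\big(f+(a-\mu)r\big),
\]
with its removable singularities filled in. Its graph over $[0,a]$ lies in $\Gamma$. If it had a pole in $(b,a)$, then $\chi(\mu,z(\mu))$ would tend to $+\infty$ at the largest one, while being negative at $\mu=a$. This is impossible. Hence
\begin{equation}\label{eq:chi}
z(\mu)\text{ is finite and }\chi(\mu,z(\mu))<0,\quad\text{for }b<\mu\leq a.
\end{equation}

Under (i), $Ck=\lambda k$ for some real $k\neq0$ and $\lambda\in(b,a)$. The line $(\lambda,z(\lambda)+tk)$, $t\in\R$, lies in $\Gamma$. Along it, $\chi$ is negative at $t=0$ and tends to $+\infty$, a contradiction.

Under (ii), take $k\in\Nul(D)$ with $g^Tk\neq0$. If $(b,z)\in\Gamma$, then $\chi(b,z+tk)$ is a nonconstant affine function of $t$, and so $\chi$ vanishes on $\Gamma$. Thus $\Gamma$ has no point with $\mu=b$. This means that $f+(a-b)r\notin\Ran(D)$, and that $z(\mu)$ has a pole at $b$, say
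\[
z(\mu)=\nu^{-j}z_{-j}+\nu^{1-j}z_{1-j}+\cdots,\qquad z_{-j}\neq0,\quad j\geq1.
\]
If $j=1$, comparing coefficients gives $Dz_{-1}=0$ and $f+(a-b)r=Dz_0-z_{-1}$. By (ii), this vector lies in $\Ran(D)$, which was just excluded. So $j\geq2$. Then $\chi(\mu,z(\mu))\sim\nu^{1-2j}\|z_{-j}\|^2\to+\infty$ as $\nu\downarrow0$, contradicting \eqref{eq:chi}.

\medskip\noindent\textbf{Step 3: Necessity.}
Assume that both (i) and (ii) fail. It suffices to find $r$ for which $\psi$ is bounded above on $\Gamma$. Indeed, by \eqref{eq:end}, $\psi$ is negative on $\Gamma$ for $\mu$ near $a$. So $\psi/(a-\mu)$ is then bounded above for $\mu<a$, and \eqref{eq:neg} has no solution for large $\tau$.

If $g\perp\Nul(D)$, put $k=0$. Otherwise, $\Nul(D)\cap g^\perp$ and $\Nul(D)\cap\Ran(D)$ are proper subspaces of $\Nul(D)$. In that case, choose $k\in\Nul(D)$ outside both, scaled so that $\|k\|^2=2g^Tk$. With $r=z_a-k/(a-b)$, the equation defining $\Gamma$ becomes
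\[
(D-\nu I)(z-r)=-k.
\]
Choose $\delta>0$ so that $D-\nu I$ is invertible for $0<|\nu|<\delta$. For $\nu\leq-\delta$, the function $\psi$ is bounded above by its definition. For $\nu\geq\delta$, the vector $z$ is bounded on $\Gamma$, because (i) fails. For $0<|\nu|<\delta$, we have $z=r+k/\nu$, and
\[
\psi=\frac{\|k\|^2-2g^Tk}{\nu}+\nu\|r\|^2+2r^T(k-g)-\gamma.
\]
This is bounded, since the first term is zero. Finally, let $\nu=0$. If $k\neq0$, then $\Gamma$ has no such point. If $k=0$, then $z\in r+\Nul(D)$, and $\psi$ is constant on this set. This completes the proof.
\end{proof}

\begin{corollary}\label{cor:lor}
A positive map on a Lorentz cone has the $Q_0$-property if and only if it has the $Q$-property or satisfies the zero row condition.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:q0}. Let $L$ have the $Q_0$-property. If $Le$ is an interior point of $K$, then every $q$ is feasible, and $L$ has the $Q$-property. Otherwise, $L(K)$ lies in a boundary ray. Then $L$ is zero or has rank one, and Theorem \ref{thm:q0} gives the zero row condition.
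\end{proof}

Our last example shows that both alternatives in Theorem \ref{thm:lor} go beyond Theorem \ref{thm:index}.

\begin{example}
In \eqref{eq:nf}, let $m=2$, $a=20$, $b=1$, $f=0$, $g=(1,0)^T$, $\gamma=2$ and $\|C\|\leq3$. On $K$, the last coordinate of $Lx$ is $\xi+2u_1+2\eta\geq\xi/2$. Since $\|Cu\|^2\leq9\xi\eta$, the map is positive. Also $\ip{Lx}{x}\geq14\xi\eta$ on $K$, and $\ip{Lx}{x}=2\eta^2$ when $\xi=0$. So $c$ is the only primitive zero.

For $C=\operatorname{diag}(2,3)$, condition (i) holds, although $c$ is regular of index $+1$. For $C=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, condition (ii) holds and (i) fails, and $c$ is not regular. Both maps have the $Q$-property.
\end{example}

\end{document}
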